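# Subdifferential Regularity in Incomplete Normed Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** For directionally Lipschitzian functions on suitable Banach spaces, Bounkhel and Thibault characterized regularity by the closedness of the Hadamard, Fréchet or proximal subdifferential, together with an equality of domains. This paper examines whether completeness can be removed. The proximal criterion fails for a Lipschitzian function in every incomplete normed space, even if the quadratic remainder is replaced by any prescribed remainder of order $o(t)$. In contrast, every infinite dimensional Asplund space has a dense meagre $F_\sigma$ linear subspace on which the Hadamard and Fréchet criteria hold, and on which every real Lipschitzian function is densely Fréchet differentiable. Without directional Lipschitzness, the sufficiency part of the Fréchet criterion fails in every incomplete normed space.

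## 1 Introduction

The Clarke subdifferential $\partial^C f$ and Rockafellar's directional derivative $f^\uparrow$ are defined on any normed space, and the theory of directionally Lipschitzian functions in [15] needs no completeness. Exact calculus formulas usually require the functions to be regular, so it is useful to have a test for regularity. Bounkhel and Thibault [4] gave one. Let $f$ be lower semicontinuous and directionally Lipschitzian at $\bar x$, with $\partial^Cf(\bar x)\neq\varnothing$, and let $s(\bar x;.)$ be the support function of $\partial f(\bar x)$. Their test reads

$$(\star)\qquad \partial f(\bar x)=\partial^Cf(\bar x)\iff \partial f\text{ is closed at }\bar x\ \text{ and }\ \operatorname{dom}f^\uparrow(\bar x;.)=\operatorname{dom}s(\bar x;.).$$

They proved it for the Fréchet subdifferential in Asplund spaces and for the proximal subdifferential in Hilbert spaces. They also proved a variant for the Hadamard subdifferential in Banach spaces with a Gâteaux smooth renorm.

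The implication "$\Rightarrow$" holds in every normed space. The converse is derived in [4] from the Zagrodny mean value theorem, and hence from a variational principle. One may therefore expect completeness to be indispensable. Ekeland's principle characterizes it (Sullivan [16]), and every incomplete separable normed space contains a closed bounded convex set without support points (Fonf [9]). Wachsmuth [17] gave a finite lower semicontinuous convex function, on an incomplete space, with no subgradient at all. These convex examples say nothing about Lipschitzian functions, because continuous convex functions always have subgradients. On the positive side, a substantial calculus for the Hadamard subdifferential survives in incomplete spaces (Mohammadi and Mordukhovich [11]).

We show that the role of completeness in $(\star)$ depends on the subdifferential.

- The Hadamard and Fréchet criteria hold in a dense meagre $F_\sigma$ subspace of each infinite dimensional Asplund space. In the separable case, the subspace can be chosen so that all its complete convex subsets are finite dimensional (Theorem 4.1).
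- The proximal criterion fails in every incomplete normed space, already for a Lipschitzian function. So does the criterion obtained by prescribing any rate for the Fréchet remainder (Theorem 5.1).
- If directional Lipschitzness is dropped, the implication "$\Leftarrow$" of the Fréchet criterion fails in every incomplete normed space. The counterexample can have, on bounded sets and up to a constant, any prescribed concave modulus of continuity that is not Lipschitzian (Theorem 5.2).

Thus the Fréchet part of the first result tolerates neither a prescribed rate in the remainder nor a weaker modulus of continuity.

The first result rests on a statement about differentiability. A subset of a Banach space is a *universal differentiability set* if it contains a point of Fréchet differentiability of every real Lipschitzian function. Preiss [14] proved that an Asplund space is such a set in itself. Doré and Maleva [7] found closed bounded examples of Hausdorff dimension one in spaces with separable dual. Dymond and Maleva [8] found compact examples of Minkowski dimension one in $\mathbb R^d$.

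We need such a set whose *linear span* is proper, and we know of no earlier example. Hausdorff dimension does not control sums of sets. Minkowski dimension does, but in infinite dimensions a universal differentiability set is never totally bounded (see [7]). We construct one whose images under a whole sequence of finite rank operators, of unbounded rank, have upper Minkowski dimension at most one. Its universality comes from a criterion in [7]. The idea of allowing few branchings compared with the number of scales comes from [8].

The second result has predecessors on the real line, where Lipschitzian functions with proximal or Hölder subgradients at only countably many points are known [1], [3], [5]. Our construction is metric and works in all normed spaces.

Section 2 fixes the terminology and states the results that we borrow. Section 3 replaces the mean value theorem by an argument that needs no completeness. Section 4 constructs the subspace and shows that the Hadamard and Fréchet criteria hold in different classes of spaces. Section 5 contains the counterexamples valid in all incomplete spaces.

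## 2 Preliminaries

All spaces are real. For a normed space $X$, we write $\mathbb B$ for its closed unit ball and $\hat X$ for its completion, and we identify $X^*$ with $\hat X^*$. Let $f\colon X\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous (l.s.c.), and let $\bar x\in\operatorname{dom}f:=\{f<+\infty\}$. The notation $x\to^f\bar x$ stands for $(x,f(x))\to(\bar x,f(\bar x))$. Put

$$f^\uparrow(\bar x;h)=\sup_{\varepsilon>0}\ \limsup_{\substack{x\to^f\bar x\\ t\downarrow0}}\ \inf_{h'\in h+\varepsilon\mathbb B}\frac{f(x+th')-f(x)}t,\qquad f^H(\bar x;h)=\liminf_{\substack{h'\to h\\ t\downarrow0}}\frac{f(\bar x+th')-f(\bar x)}t .$$

For $f$ Lipschitzian around $\bar x$, one may take $h'=h$ in both formulas. The sets $\partial^Cf(\bar x)$ and $\partial^Hf(\bar x)$ consist of the elements of $X^*$ majorized by $f^\uparrow(\bar x;.)$ and by $f^H(\bar x;.)$ respectively. The Fréchet subdifferential $\partial^Ff(\bar x)$ consists of the $x^*$ such that

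$$\langle x^*,x-\bar x\rangle\le f(x)-f(\bar x)+o(\|x-\bar x\|).$$

A *gauge* is a function $\omega\colon[0,\infty[\to[0,\infty[$ with $\omega(0)=0$ and $\omega(t)/t\to0$ as $t\downarrow0$. We write $x^*\in\partial^\omega f(\bar x)$ if, near $\bar x$, the remainder above can be taken to be $\sigma\omega(\|x-\bar x\|)$ for some $\sigma>0$. The gauge $t^2$ gives the proximal subdifferential $\partial^P$. One has $\partial^\omega f\subset\partial^Ff\subset\partial^Hf\subset\partial^Cf$. If $f$ has a continuous extension to $\hat X$, then by density each Fréchet subgradient of $f$ is also one of the extension.

The function $f$ is *directionally Lipschitzian* at $\bar x$ with respect to $h$ if there are $\beta\in\mathbb R$ and $\delta>0$ such that

$$f(x+th')\le f(x)+\beta t\quad\text{for all }t\in[0,\delta],\ h'\in h+\delta\mathbb B,\ x\in V, \tag{1}$$

where $V:=\{x\in\bar x+\delta\mathbb B: f(x)\le f(\bar x)+\delta\}$. Since $f$ is l.s.c., this agrees with the definition in [4], [15]. If some such $h$ exists, $f$ is directionally Lipschitzian at $\bar x$.

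As in [4], a subdifferential $\partial f$ is *topologically closed* at $\bar x$ if $x^*\in\partial f(\bar x)$ whenever there are nets $x_j\to^f\bar x$ and $x_j^*\in\partial f(x_j)$ with $x_j^*\to x^*$ weak star. Using sequences instead of nets defines *sequential closedness*.

**Definition 2.1** A normed space $X$ *satisfies* $(R_H)$, $(R_F)$ or $(R_P)$ if the corresponding statement below holds for every l.s.c. function $f$ on $X$ and every $\bar x\in\operatorname{dom}f$ at which $f$ is directionally Lipschitzian and $\partial^Cf(\bar x)\ne\varnothing$.

- $(R_H)$: $f^\uparrow(\bar x;.)=f^H(\bar x;.)$ if and only if these two functions have the same domain and $\partial^Hf$ is topologically closed at $\bar x$. The same holds with sequential closedness.
- $(R_F)$: the equivalence $(\star)$ holds for $\partial=\partial^F$, with topological closedness.
- $(R_P)$: the equivalence $(\star)$ holds for $\partial=\partial^P$, with topological closedness.

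These are the conclusions of Theorems 4.1, 5.1 and 5.2 of [4]. We impose $\partial^Cf(\bar x)\neq\varnothing$ in all three to exclude the degenerate case where all the subdifferentials are empty.

We shall use the following known results.

**Proposition 2.1** (see [15] and [4, Proposition 4.2]) *Let $X$ be a normed space, and let $f$ be l.s.c. with $\partial^Cf(\bar x)\ne\varnothing$. Then $f^\uparrow(\bar x;.)$ is the support function of $\partial^Cf(\bar x)$. If $f$ is also directionally Lipschitzian at $\bar x$, then*

(i) *$\operatorname{int}\operatorname{dom}f^\uparrow(\bar x;.)$ is nonempty, and $f$ is directionally Lipschitzian at $\bar x$ with respect to each of its elements;*

(ii) *$\partial^Cf$ is topologically closed at $\bar x$.*

The *wedge* with vertices $a_1,a_2,a_3$ is the set $[a_1,a_2]\cup[a_2,a_3]$.

**Theorem 2.1** (see [7, Lemma 3.5]) *Let $Y$ be a Banach space with separable dual, and let $(T_\lambda)_{0\le\lambda\le1}$ be an increasing family of nonempty closed subsets of $Y$. Suppose that whenever $0\le\lambda<\mu\le1$, $\eta>0$ and $x\in T_\lambda$, the following holds for all small enough $\delta>0$: for any $a_1,a_2,a_3\in x+\delta\mathbb B$, the set $T_\mu$ contains a wedge with vertices $a_i'\in a_i+\eta\delta\mathbb B$. Then $T_1$ is a universal differentiability set in $Y$.*

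**Theorem 2.2** (see [13] and [10, Section 3.6]) *Let $g$ be a real Lipschitzian function on a Banach space $Z$. Every separable subspace of $Z$ lies in a closed separable subspace $Y$ such that $g$ is Fréchet differentiable at each point of $Y$ at which $g|_Y$ is.*

Finally, closed separable subspaces of an Asplund space have separable duals, and the dual unit ball of an Asplund space is weak star sequentially compact (see [2], [6]).

## 3 General Results

In this section $X$ is a normed space and $\partial$ is either $\partial^H$ or $\partial^F$. We say that $X$ has the *$\partial$-density property* if $\{x:\partial g(x)\ne\varnothing\}$ is dense in $X$ for every Lipschitzian $g\colon X\to\mathbb R$.

The next lemma takes the place of [4, Lemma 3.2]. The only minimization in its proof is over a compact interval.

**Lemma 3.1** *Assume that $X$ has the $\partial$-density property. Let $f$ be l.s.c. and directionally Lipschitzian at $\bar x$ with respect to $h$, and let $\gamma<f^\uparrow(\bar x;h)$ be a real number. Then there are a sequence $u_n\to^f\bar x$ and a bounded sequence $u_n^*\in\partial f(u_n)$ with $\langle u_n^*,h\rangle\ge\gamma$ for all $n$.*

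**Proof** Take $\beta>\gamma$, $\delta$ and $V$ as in (1), and put $M:=(\beta-\gamma)/\delta$. Fix $\varepsilon\in\,]0,\delta[$. Since $\gamma<f^\uparrow(\bar x;h)$, there are $a\in\operatorname{dom}f$ and $\tau>0$ with

$$f(a+\tau h)-\gamma\tau>f(a),\qquad \|a-\bar x\|+\tau\|h\|<\varepsilon,\qquad f(a)+|\gamma|\tau<f(\bar x)+\varepsilon .$$

By lower semicontinuity, we can choose $\kappa>0$ and $\sigma\in\,]0,\tau[$ so small that

$$f(x+th)-\gamma t>f(a)+\kappa\quad\text{for }x\in a+\sigma\mathbb B,\ t\in[\tau-\sigma,\tau], \tag{2}$$

$$\|a-\bar x\|+\tau\|h\|+\sigma\le\varepsilon,\qquad f(a)+|\gamma|\tau+\kappa\le f(\bar x)+\varepsilon. \tag{3}$$

Let $U$ be the open ball with centre $a$ and radius $\min\{\sigma,\sigma\delta/2,\kappa/M\}$. For $x\in U$ put

$$g(x):=\min_{0\le t\le\tau}\,[f(x+th)-\gamma t].$$

Consider $x\in U$ with $g(x)\le f(a)+\kappa$, a minimizer $t$, and the point $u:=x+th$. By (2) and (3),

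$$t<\tau-\sigma,\qquad\|u-\bar x\|\le\varepsilon,\qquad f(u)\le f(\bar x)+\varepsilon. \tag{4}$$

In particular $u\in V$. For $y\in U\setminus\{x\}$, put $\xi:=\|y-x\|/\delta$. Then $\xi\le\sigma\le\delta$ and

$$y+(t+\xi)h=u+\xi\big(h+\xi^{-1}(y-x)\big).$$

Hence (1) gives

$$g(y)\le f(u)+\beta\xi-\gamma(t+\xi)=g(x)+M\|y-x\|.$$

This applies to $x=a$, because $g(a)\le f(a)$, and it shows that $g\le f(a)+\kappa$ on $U$. It therefore applies to every $x\in U$. So $g$ is finite and $M$-Lipschitzian on $U$.

Extend $g$ from $U$ to a Lipschitzian function on $X$. The density property provides $x\in U$ and $x^*\in\partial g(x)$, and necessarily $\|x^*\|\le M$. Let $t$ and $u$ be associated with $x$ as above. For small $v$ we have

$$f(u+v)-f(u)\ge g(x+v)-g(x),$$

so $x^*\in\partial f(u)$. For small $\xi>0$ we have

$$g(x-\xi h)\le f(u)-\gamma(t+\xi)=g(x)-\gamma\xi,$$

so $\langle x^*,h\rangle\ge\gamma$.

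Now let $\varepsilon\downarrow0$. The bound $M$ does not depend on $\varepsilon$, and (4) and lower semicontinuity give $u\to^f\bar x$. ■

**Proposition 3.1** *Let $X$ be a normed space whose dual unit ball is weak star sequentially compact. If $X$ has the $\partial^H$-density property, it satisfies $(R_H)$. If $X$ has the $\partial^F$-density property, it satisfies both $(R_H)$ and $(R_F)$.*

**Proof** Let $f$ and $\bar x$ be as in Definition 2.1. Regularity, in either sense, implies $\partial f(\bar x)=\partial^Cf(\bar x)$ and the relevant equality of domains. Topological closedness then follows from Proposition 2.1(ii), since $\partial f\subset\partial^Cf$.

Conversely, assume that $X$ has the $\partial$-density property and that $\partial f$ is sequentially closed at $\bar x$. Write $p:=f^\uparrow(\bar x;.)$, and let $s$ be the support function of $\partial f(\bar x)$. Then $s\le f^H(\bar x;.)\le p$.

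Let $h\in\operatorname{int}\operatorname{dom}p$ and $\gamma<p(h)$. The sequence $(u_n^*)$ from Lemma 3.1 has a weak star convergent subsequence, whose limit lies in $\partial f(\bar x)$. Thus $s(h)\ge\gamma$, and so $s=p$ on $\operatorname{int}\operatorname{dom}p$.

Next let $h\in\operatorname{dom}p$ and $v\in\operatorname{int}\operatorname{dom}p$. Since $p$ is l.s.c. and $h+tv\in\operatorname{int}\operatorname{dom}p$ for $t>0$,

$$p(h)\le\liminf_{t\downarrow0}s(h+tv)\le\lim_{t\downarrow0}\,[s(h)+ts(v)]=s(h).$$

Hence $s=f^H(\bar x;.)=p$ on $\operatorname{dom}p$.

For $\partial=\partial^H$, the equality of domains now gives $f^H(\bar x;.)=p$ on $X$. For $\partial=\partial^F$, it gives $s=p$ on $X$. In that case topological closedness makes the convex set $\partial^Ff(\bar x)$ weak star closed, so it equals $\partial^Cf(\bar x)$. Finally, the $\partial^F$-density property implies the $\partial^H$-density property. ■

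## 4 Hadamard and Fréchet Regularity

Let $Z$ be an infinite dimensional Asplund space. Fix a biorthogonal sequence $(e_i,e_i^*)_{i\ge1}$ in $Z\times Z^*$ with $\|e_i\|=1$. If $Z$ is separable, take a Markushevich basis, so that the $e_i^*$ separate points. Give $\mathbb R^N$ the maximum norm, and define

$$P_Nx:=\big(2^i\langle e_i^*,x\rangle\big)_{i\le N}\in\mathbb R^N,\qquad G_n:=\{x\in Z:2^{n+i}\langle e_i^*,x\rangle\in\mathbb Z\text{ for all }i\}.$$

The operator $P_N$ is onto, and $P_NG_n\subset2^{-n}\mathbb Z^N$. Any point of $Z$ can be moved into $G_n$ by adding a vector $\sum t_ie_i$ with $|t_i|\le2^{-n-i}$. This *rounding* moves the point by at most $2^{-n}$.

A *chain* of length $k\ge0$ starts at $x_0:=0$. For $1\le i\le k$, it consists of integers $n_i,j_i\ge1$, a wedge $W_i$ with vertices in $G_{n_i+j_i}$, and a point $x_i$, subject to

$$x_i\in W_i\subset x_{i-1}+2^{-n_i}\mathbb B .$$

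Its *endpoint* is $x_k$, and its *cost* is $\sum_{i}j_i/\sqrt{n_i}$. Thus step $i$ has scale $2^{-n_i}$ and relative precision $2^{-j_i}$, and any fixed precision becomes cheap at small scales.

Let $T$ be the closure of the set of endpoints of chains of cost at most $1$. Since $\sqrt n\,2^{-n}$ decreases for $n\ge1$, such a chain satisfies, for every $n\ge1$,

$$\sum_{i:\,n_i\le n}j_i\le\sqrt n,\qquad\sum_{i:\,n_i\ge n}2^{-n_i}\le\sqrt n\,2^{-n}. \tag{5}$$

In particular, $0\in T\subset\mathbb B$.

**Lemma 4.1** *The set $T$ is a universal differentiability set in $Z$.*

**Proof** Let $g\colon Z\to\mathbb R$ be Lipschitzian. Choose $Y$ as in Theorem 2.2, containing all the $e_i$. Then $Y^*$ is separable, and rounding preserves $Y$. Let $T_\lambda$ be the closure of the set of endpoints of chains that lie in $Y$ and have cost at most $\lambda$. These sets contain $0$, increase with $\lambda$, and satisfy $T_1\subset T$. It suffices to check the hypothesis of Theorem 2.1.

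Let $0\le\lambda<\mu\le1$, $\eta\in\,]0,1[$ and $x\in T_\lambda$. Fix $j$ with $2^{-j}\le\eta/8$. For all small $\delta>0$, the integer $n$ defined by $4\delta\le2^{-n}<8\delta$ is positive and satisfies $j/\sqrt n\le\mu-\lambda$. Choose a chain in $Y$ of cost at most $\lambda$ with endpoint $x'\in x+\delta\mathbb B$.

Given $a_1,a_2,a_3\in Y\cap(x+\delta\mathbb B)$, round them to points $a_i'\in G_{n+j}\cap Y$. Then $\|a_i'-a_i\|\le\eta\delta$. The wedge $W$ with vertices $a_i'$ lies in $x'+3\delta\mathbb B\subset x'+2^{-n}\mathbb B$. We may therefore append $n$, $j$, $W$ and any point of $W$ to the chain. The new cost is at most $\mu$, so $W\subset T_\mu$. ■

**Lemma 4.2** *For every $N$, the set $P_NT$ has upper Minkowski dimension at most $1$.*

**Proof** Write $P:=P_N$ and $c:=\max\{1,\|P\|\}$. Fix $n\ge1$.

We first extract from a chain of cost at most $1$ the steps that matter at scale $2^{-n}$. Put $i_0:=0$, and suppose that $i_{p-1}$ has been defined. If some $i>i_{p-1}$ has $n_i\le n$, let $i_p$ be the last index at which $n_i$ attains its minimum over $i>i_{p-1}$. Otherwise stop and put $q:=p-1$.

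Write $m_p:=n_{i_p}$, $l_p:=j_{i_p}$ and $V_p:=PW_{i_p}$, with $m_0:=0$ and $V_0:=\{0\}$. By construction and (5),

$$1\le m_1<\dots<m_q\le n,\qquad q\le l_1+\dots+l_q\le\sqrt n .$$

Moreover, $n_i\ge m_p$ for $i>i_{p-1}$, and $n_i>n$ for $i>i_q$. Hence (5) also gives

$$W_{i_p}\subset x_{i_{p-1}}+\sqrt n\,2^{-m_p}\mathbb B,\qquad\|x_k-x_{i_q}\|\le\sqrt n\,2^{-n}. \tag{6}$$

Call the sequence $(m_p,l_p)_{1\le p\le q}$ the *type* of the chain. There are at most $(n^2+1)^{\sqrt n}$ types.

Now fix a type. The set $V_p$ is a polygonal line of length at most $4c\,2^{-m_p}$. So for each $m\ge m_p$ it has a $2^{-m}$-net with at most $5c\,2^{m-m_p}$ points.

Suppose that $V_{p-1}$ is known, and fix such a net in it for $m=m_p$. By (6), the three vertices of $V_p$ lie within $2c\sqrt n\,2^{-m_p}$ of one point of this net. They also lie in $2^{-m_p-l_p}\mathbb Z^N$. The number of possibilities for $V_p$ is therefore at most

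$$5c\,2^{m_p-m_{p-1}}\big(5c\sqrt n\,2^{l_p}\big)^{3N}\le2^{m_p-m_{p-1}}K_n^{\,l_p},\qquad K_n:=(10c\sqrt n)^{3N+1}.$$

Multiplying over $p$, we get at most $2^{m_q}K_n^{\sqrt n}$ possibilities for $V_q$. Each has a $2^{-n}$-net with at most $5c\,2^{n-m_q}$ points. By (6), $Px_k$ lies within $2c\sqrt n\,2^{-n}$ of one of these points.

Summing over the types, we cover the images of all endpoints by at most

$$5c\,2^n\big((n^2+1)K_n\big)^{\sqrt n}=2^{n+o(n)}$$

closed balls of radius $2c\sqrt n\,2^{-n}=2^{-n+o(n)}$. Their union is closed, so it contains $PT$. Letting $n\to\infty$ proves the lemma. ■

These two lemmas yield our main positive result.

**Theorem 4.1** *Every infinite dimensional Asplund space $Z$ has a dense linear subspace $X$ with the following properties.*

(i) *$X$ is a countable union of closed nowhere dense subsets of $Z$. In particular, $X$ is incomplete and of the first category in itself.*

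(ii) *Every Lipschitzian function $X\to\mathbb R$ is Fréchet differentiable at the points of a dense subset of $X$.*

(iii) *$X$ satisfies $(R_H)$ and $(R_F)$.*

*If $Z$ is separable, one can also require the following.*

(iv) *Every complete convex subset of $X$ is finite dimensional, and $X$ is null for every nondegenerate Gaussian measure on $Z$.*

**Proof** For $q\ge1$, put

$$S_q:=\operatorname{cl}\Big\{\sum_{i=1}^qt_iz_i:|t_i|\le q,\ z_i\in T\Big\},\qquad X:=\bigcup_qS_q .$$

The sets $S_q$ increase, $S_q+S_q\subset S_{2q}$, and every scalar multiple of $S_q$ lies in some $S_{q'}$. So $X$ is a linear subspace containing $T$. If a nonzero $z^*\in Z^*$ vanished on $X$, the function $|\langle z^*,.\rangle|$ would have no point of differentiability in $T$. Hence $X$ is dense, by Lemma 4.1.

(i) The set $P_NS_q$ lies in the closure of a Lipschitzian image of $[-q,q]^q\times(P_NT)^q$. Upper Minkowski dimension is subadditive under products, is not increased by Lipschitzian maps, and is unchanged by taking closures. So Lemma 4.2 gives

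$$\overline{\dim}_M\,P_NS_q\le2q\quad\text{for all }N. \tag{7}$$

For $N>2q$, the closure of $P_NS_q$ is thus Lebesgue null. Since $P_N$ is an open map, $S_q$ has empty interior. By Baire's theorem, $X\ne Z$. As $X$ is dense, each $S_q$ is also nowhere dense in $X$.

(ii) Let $g$ be Lipschitzian on $X$, and extend it to $Z$ by continuity. Take $x\in X$ and $r>0$. By Lemma 4.1, the function $z\mapsto g(x+rz)$ is Fréchet differentiable at some $z\in T$. So $g$ is Fréchet differentiable at $x+rz$, which belongs to $X\cap(x+r\mathbb B)$.

(iii) This follows from (ii) and Proposition 3.1, since $X^*=Z^*$.

(iv) Let $K\subset X$ be nonempty, complete and convex. By Baire's theorem, $K\cap(x+r\mathbb B)\subset S_q$ for some $x\in K$, $r>0$ and $q$. If $K$ were infinite dimensional, this set would contain a simplex of dimension $2q+1$. For large $N$, the operator $P_N$ is injective on the affine hull of that simplex, because the $e_i^*$ separate points. This contradicts (7).

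The image under $P_N$ of a nondegenerate Gaussian measure is absolutely continuous. Taking $N=2q+1$ shows that each $S_q$ is null. ■

**Remark 4.1** The class $F_\sigma$ in (i) cannot be replaced by $G_\delta$. A proper dense $G_\delta$ subspace would be disjoint from one of its translates, contrary to Baire's theorem.

The familiar incomplete spaces behave differently. In the next proof, the use of distance functions is standard (compare [7, Section 1]).

**Proposition 4.1** *Let $X$ be an inner product space.*

(i) *If $X$ is a countable union of nowhere dense convex sets, it does not satisfy $(R_F)$.*

(ii) *If $X$ has countably infinite algebraic dimension, it does not satisfy $(R_H)$.*

(iii) *If $X$ is a continuous linear image of a separable Banach space, it satisfies $(R_H)$.*

**Proof** For (i), write $X=\bigcup C_k$ with each $C_k$ nonempty, convex and nowhere dense. For (ii), take the $C_k$ to be finite dimensional subspaces. The function

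$$g:=\sum_{k\ge1}2^{-k}\big(d(.,C_k)-d(0,C_k)\big)$$

is Lipschitzian. All its terms are convex, so for $x\in C_k$ and $v\in X$,

$$g(x+v)+g(x-v)-2g(x)\ge2^{-k}d(x+v,C_k). \tag{8}$$

Given $r>0$, separate $C_k$ from a point of $(x+\frac r2\mathbb B)\setminus\operatorname{cl}C_k$. This gives a unit functional $y^*$ with $\sup_{C_k}y^*\le\langle y^*,x\rangle+r/2$. If $\|v\|=r$ and $\langle y^*,v\rangle\ge3r/4$, then $d(x+v,C_k)\ge r/4$. By (8), $\partial^F(-g)(x)=\varnothing$. In case (ii), taking $v=th$ in (8), with a fixed $h\notin C_k$, gives $\partial^H(-g)(x)=\varnothing$.

Let $\partial$ be $\partial^F$ in case (i) and $\partial^H$ in case (ii). Define the locally Lipschitzian function

$$f(x):=\|x\|^2\big(\sin(1/\|x\|)-g(x)\big),\qquad f(0):=0 .$$

Subdifferentiability is preserved by adding a $C^1$ function and by multiplying by a positive $C^1$ function. Hence $\partial f(x)=\varnothing$ for $x\ne0$. Also, $f$ has Fréchet derivative $0$ at the origin. So $\partial f$ is topologically closed at $0$, and all the domains in Definition 2.1 equal $X$.

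The Lipschitz constant of $\|.\|^2g$ on $r\mathbb B$ tends to $0$ with $r$. Difference quotients along the ray through $h$ therefore give $f^\uparrow(0;h)\ge\|h\|$. Thus $f$ is not regular at $0$ in either sense, which proves (i) and (ii).

For (iii), let $A\colon E\to X$ be a bounded linear surjection from a separable Banach space, and let $g\colon X\to\mathbb R$ be Lipschitzian. The function $g\circ A$ is Gâteaux differentiable at the points $u$ of a dense subset of $E$ [2, Chapter 6]. At each corresponding point $Au$, the directional derivative of $g$ exists, is linear on $X$, and is bounded by the Lipschitz constant. So it belongs to $\partial^Hg(Au)$. These points are dense in $X$, and Proposition 3.1 applies. ■

## 5 Proximal Regularity and Completeness

A *modulus* is a continuous, concave, strictly increasing function $m\colon[0,\infty[\to[0,\infty[$ with $m(0)=0$. Both counterexamples in this section come from the next lemma. Its proof iterates the McShane extension formula with increasing constants.

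**Lemma 5.1** *Let $Z$ be a normed space and $m$ a modulus. Let $A\subset Z$ be dense, and let $D\subset Z$ be nonempty and closed. Then there is $\varphi\colon Z\to\mathbb R$ such that*

(i) *$|\varphi(x)-\varphi(y)|\le m(\|x-y\|)$ for all $x,y$;*

(ii) *$\frac12m(d(x,D))\le\varphi(x)\le m(d(x,D))$ for all $x$;*

(iii) *$\displaystyle\limsup_{y\to x}\frac{\varphi(x)-\varphi(y)}{m(\|x-y\|)}=1$ for all $x\notin A\cup D$.*

**Proof** The metric $\rho(x,y):=m(\|x-y\|)$ induces the topology of $Z$. Put $L_k:=1-2^{-k}$, $D_1:=D$ and $\varphi_1:=L_1\rho(.,D)$.

For $k\ge2$, let $N_k$ be a maximal subset of $A$ whose points have mutual $\rho$-distances at least $4^{-k}$. Put $D_k:=D_{k-1}\cup N_k$. This set is closed, and $\rho(.,D_k)\le4^{-k}$ on $Z$ because $A$ is dense. Define

$$\varphi_k(x):=\inf_{a\in D_k}\,[\varphi_{k-1}(a)+L_k\rho(x,a)].$$

By induction, $\varphi_k$ is $L_k$-Lipschitzian for $\rho$, and

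$$0\le\varphi_k-\varphi_{k-1}\le2\rho(.,D_k)\le2\cdot4^{-k}. \tag{9}$$

So the $\varphi_k$ increase to a function $\varphi$ satisfying (i). Since the sets $D_k$ increase, (9) shows that $\varphi=\varphi_{k-1}$ on $D_k$ for $k\ge2$. In particular $\varphi=0$ on $D$. Together with $\varphi\ge\varphi_1$ and (i), this gives (ii).

Let $x\notin A\cup D$ and $k\ge2$. Then $\rho(x,D_k)>0$, so there is $a_k\in D_k$ with

$$\varphi_{k-1}(a_k)+L_k\rho(x,a_k)\le\varphi_k(x)+4^{-k}\min\{1,\rho(x,D_k)\}. \tag{10}$$

It follows that

$$\varphi(x)-\varphi(a_k)\ge(L_k-4^{-k})\rho(x,a_k).$$

We also have $\varphi_{k-1}(a_k)\ge\varphi_{k-1}(x)-L_{k-1}\rho(x,a_k)$. Inserting this in (10) and using (9) gives $2^{-k}\rho(x,a_k)\le3\cdot4^{-k}$. Hence $a_k\to x$, and (iii) follows. ■

We first use a modulus slightly smaller than $t$. Property (i) then forces $\omega$-subgradients to have norm less than $1$, while (iii) forces them to have norm at least $1$.

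**Theorem 5.1** *Let $X$ be an incomplete normed space and $\omega$ a gauge. There is a $1$-Lipschitzian function $f\colon X\to\mathbb R$ such that*

$$\partial^\omega f(0)=\{0\},\qquad\partial^\omega f(x)=\varnothing\ \text{ for }x\ne0,\qquad\partial^Cf(0)\supset\tfrac12\mathbb B_{X^*}.$$

*Consequently $(\star)$ fails for $\partial^\omega f$ at $0$. In particular, $X$ does not satisfy $(R_P)$.*

**Proof** For $t>0$, put

$$\varepsilon(t):=\min\Big\{1,\sup_{0<r\le t}\frac{\omega(r)}r\Big\},\qquad\theta(t):=\min\Big\{\frac12,\ t+\sqrt{\varepsilon(2t)}\Big\},\qquad m(t):=\int_0^t(1-\theta(r))\,dr .$$

The function $\theta$ is nondecreasing and tends to $0$ at $0$. So $m$ is a modulus with $m(t)\le t$ and $m(t)/t\to1$ as $t\downarrow0$. For small $t$, we have $\omega(t)\le t\varepsilon(t)$ and

$$t-m(t)\ge\tfrac t2\,\theta(\tfrac t2)=\tfrac t2\Big(\tfrac t2+\sqrt{\varepsilon(t)}\Big).$$

Hence, for every $\sigma>0$,

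$$m(t)+\sigma\omega(t)<t\quad\text{for all small }t>0. \tag{11}$$

Choose $z\in\hat X\setminus X$. The set $A:=z+X$ is dense in $\hat X$ and disjoint from $X$. For $n\ge0$, let $M_n$ be a maximal $4^{-n-1}$-separated subset of $\{a\in A:2^{-n-1}<\|a\|<2^{-n}\}$, and put $D:=\{0\}\cup\bigcup_nM_n$. This set is closed, its nonzero points are isolated, and $d(x,D)\le\|x\|^2$ for $\|x\|\le1$. Moreover, $(A\cup D)\cap X=\{0\}$.

Apply Lemma 5.1 in $\hat X$, and let $f:=\varphi|_X$. Suppose that $x^*\in\partial^\omega f(x)$ for some nonzero $x\in X$. By Lemma 5.1(i), there is $\sigma>0$ such that $t\|x^*\|\le m(t)+\sigma\omega(t)$ for all small $t$. So $\|x^*\|<1$ by (11). But $x^*\in\partial^F\varphi(x)$, and Lemma 5.1(iii) gives

$$\|x^*\|\ge\limsup_{y\to x}\frac{\varphi(x)-\varphi(y)}{\|x-y\|}=1 .$$

This contradiction shows that $\partial^\omega f(x)=\varnothing$. By Lemma 5.1(ii), $0\le f\le\|.\|^2$ on $\mathbb B$, so $\partial^\omega f(0)=\{0\}$.

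Let $h\in X$. Choose $a_n\in M_n$, and then $t_n\downarrow0$ with $d(a_n+t_nh,D)=t_n\|h\|$. By Lemma 5.1(ii),

$$\varphi(a_n+t_nh)-\varphi(a_n)\ge\tfrac12m(t_n\|h\|).$$

Replacing $a_n$ by a point of $X$ within distance $t_n^2$ of it, we obtain $f^\uparrow(0;h)\ge\frac12\|h\|$. Hence $\partial^Cf(0)\supset\frac12\mathbb B_{X^*}$.

Finally, the graph of $\partial^\omega f$ is a single point, and both domains in $(\star)$ equal $X$. So the right side of $(\star)$ holds at $0$, and the left side does not. ■

**Corollary 5.1** *For an inner product space $X$, the following assertions are equivalent.*

(i) *$X$ is complete.*

(ii) *$X$ satisfies $(R_P)$.*

(iii) *The equivalence in $(R_P)$ holds for all Lipschitzian functions on $X$.*

(iv) *Every Lipschitzian function on $X$ has proximal subgradients at a dense set of points.*

**Proof** The implication (i)⇒(ii) is [4, Theorem 5.2], and (ii)⇒(iii) is immediate. The implication (i)⇒(iv) is the proximal density theorem (see [5]). By Theorem 5.1, each of (iii) and (iv) implies (i). ■

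**Remark 5.1** The three criteria are already separated by separable inner product spaces. The following table results from Proposition 4.1, Theorem 4.1, Corollary 5.1 and [4]. For the second row, note that the balls of the uniform norm are convex and nowhere dense for the $L^2$ norm.

| Space | $(R_H)$ | $(R_F)$ | $(R_P)$ |
|---|---|---|---|
| Finitely supported sequences in $\ell_2$ | no | no | no |
| $C[0,1]$ with the $L^2$ norm | yes | no | no |
| The subspace of $\ell_2$ from Theorem 4.1 | yes | yes | no |
| $\ell_2$ | yes | yes | yes |

It remains to examine the role of directional Lipschitzness. In an Asplund space, the implication "$\Leftarrow$" in $(\star)$ holds for $\partial^F$ without that assumption. Indeed, by Mordukhovich and Shao [12, Section 8], $\partial^Cf(\bar x)$ is the weak star closed convex hull of the sum of the limiting subdifferential and a cone containing $0$. So on its domain, $f^\uparrow(\bar x;.)$ equals the support function of the limiting subdifferential. Under closedness, that support function is $s(\bar x;.)$.

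Our last theorem shows that no incomplete space allows this extension, not even the spaces of Theorem 4.1.

**Theorem 5.2** *Let $X$ be an incomplete normed space, and let $m$ be a modulus with $m(t)/t\to\infty$ as $t\downarrow0$. There is $f\colon X\to\mathbb R$, admitting a multiple of $m$ as a modulus of continuity on each bounded set, such that*

(i) *$\partial^Ff$ is topologically closed at every point, and $\partial^Ff(0)\ne\varnothing$;*

(ii) *$\operatorname{dom}f^\uparrow(0;.)=\operatorname{dom}s(0;.)$, where $s(0;.)$ is the support function of $\partial^Ff(0)$;*

(iii) *$\partial^Ff(0)\ne\partial^Cf(0)$.*

**Proof** The statement is invariant under equivalent renorming. So we may write $X=Y\times\mathbb R$ with the maximum norm, where $Y$ is incomplete. Choose $z\in\hat Y\setminus Y$, and apply Lemma 5.1 in $\hat Y$ with $A:=z+Y$ and $D:=\{0\}$. Put $\psi(t):=t^2\sin(1/t)$, with $\psi(0):=0$, and

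$$f(y,t):=\varphi(y-t^2z)+\psi(t).$$

The same formula extends $f$ continuously to $\hat X$. The assertion about the modulus follows from Lemma 5.1(i) and the concavity of $m$.

(i) If $(y,t)\in X\setminus\{0\}$, then $y-t^2z\notin A\cup D$. By Lemma 5.1(iii) and the assumption $m(t)/t\to\infty$, the set $\partial^Ff(y,t)$ is empty.

For $y^*\in Y^*$ and small $w\in\hat Y$, we have $\varphi(w)\ge\frac12m(\|w\|)\ge\langle y^*,w\rangle$. Hence, near the origin,

$$f(y,t)\ge\langle y^*,y\rangle-(\|y^*\|\,\|z\|+1)t^2 .$$

So $Y^*\times\{0\}\subset\partial^Ff(0)$. Along the curve $t\mapsto(t^2z,t)$, the extension of $f$ is $O(t^2)$. This forces the last component of any Fréchet subgradient at $0$ to vanish. Thus $\partial^Ff(0)=Y^*\times\{0\}$, which is weak star closed, and (i) follows.

(ii) We have $\operatorname{dom}f^\uparrow(0;.)\subset\operatorname{dom}s(0;.)=\{0\}\times\mathbb R$. Let $c=\pm1$ and $\varepsilon>0$. For small $|t|$ and $\tau>0$, the vector $v:=((2ct+\tau)z,c)\in\hat X$ is within $\varepsilon/2$ of $(0,c)$. Adding $\tau v$ to $(y,t)$ leaves $y-t^2z$ unchanged. Approximating $v$ by vectors of $X$, we obtain

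$$\inf_{h'\in(0,c)+\varepsilon\mathbb B}\frac{f((y,t)+\tau h')-f(y,t)}\tau\le\frac{\psi(t+c\tau)-\psi(t)}\tau\le2 .$$

So $f^\uparrow(0;(0,\pm1))\le2$, which proves (ii).

(iii) Put $t_n:=1/((2n+1)\pi)$, so that $\psi'(t_n)=1$. Choose $\tau_n\downarrow0$ with $\psi'\ge\frac12$ on $[t_n,t_n+2\tau_n]$. Then choose $y_n\in Y$ with $m(\|y_n-t_n^2z\|)\le\tau_n^2$. Since $0\le\varphi\le m(\|.\|)$, every $h'\in(0,1)+\frac12\mathbb B$ satisfies

$$\frac{f((y_n,t_n)+\tau_nh')-f(y_n,t_n)}{\tau_n}\ge\frac14-\tau_n .$$

Hence $f^\uparrow(0;(0,1))\ge\frac14$, whereas $s(0;(0,1))=0$. By Proposition 2.1, the sets $\partial^Cf(0)$ and $\partial^Ff(0)$ have different support functions. ■
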